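# INEXACT NEWTON METHODS FOR ARBITRARY SINGULARITIES OF ANALYTIC FREDHOLM MAPS

Claude

*Autonomous unpublished manuscript*

We prove that an inexact Newton method with full steps is locally convergent at every root of a real analytic map between Euclidean spaces. The same holds in Hilbert space if the derivative at the root is Fredholm. The step is either the first CGNR iterate that passes the usual relative residual test or the shortest vector that passes it, and the forcing term may be any constant in $(0,1)$. No line search is used, and nothing is assumed about the order of the singularity or the set of roots. The initial iterate may lie anywhere in a small ball about the root, and the limit is a nearby root. The convergence can be sublinear. The proof also gives local convergence of successive projections onto finitely many closed subanalytic sets with a common point.

KEY WORDS: inexact Newton method, singular nonlinear equation, analytic map, Lyapunov function, Lipschitz selection

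## 1 INTRODUCTION

In this paper we remove the nonsingularity assumption from the local convergence theory of two standard inexact Newton methods for analytic equations.

Let $F$ map a real Hilbert space $E$ into a real Hilbert space $Y$, and let $F(x^*)=0$. An inexact Newton method sets $x_{n+1}=x_n+s_n$, where

$$\|F(x_n)+F'(x_n)s_n\|\le\eta_n\|F(x_n)\|. \tag{1}$$

The basic result is that of Dembo, Eisenstat, and Steihaug [6].

**Theorem 1.1.** *Let $F$ be continuously differentiable near $x^*$, let $F'(x^*)$ be nonsingular, and let $\eta_n\le\bar\eta<1$. If $x_0$ is sufficiently near $x^*$, then $x_n\to x^*$. The convergence is q-superlinear if $\eta_n\to0$.*

When $F'(x^*)$ is singular the theory proceeds one class of singularities at a time. Under nondegeneracy conditions on higher derivatives, Newton's method converges from a cone or a starlike domain [27], [10], [14]. Without them it can diverge or behave chaotically, even in two unknowns [11]. Kelley and Xue [17] treated inexact methods at a simple fold. They proved linear convergence from a cone about the null space, provided the forcing terms are small and the first step is especially accurate, and they showed how to accelerate the iteration.

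We ask whether the local convergence in Theorem 1.1 needs any hypothesis on the type of the singularity. Our only assumption on the problem is the following.

**Assumption 1.1.** *$F$ is real analytic near $x^*$, $F(x^*)=0$, and $F'(x^*)$ has a finite dimensional null space and a closed range of finite codimension.*

In finite dimensions this says only that $x^*$ is a root of an analytic map. The numbers of equations and unknowns may differ, and $x^*$ need not be isolated.

The exact Newton step satisfies (1), so one must say how the step is chosen. Recall that the $k$th iterate of CGNR (equivalently, LSQR) for $Js=-F$, started at zero, minimizes $\|F+Js\|$ over the span of $(J^*J)^iJ^*F$, $0\le i<k$.

**Algorithm 1.1.** *For $n=0,1,\dots$*

1. *If $F(x_n)=0$, stop.*
2. *Let $s_n$ be either the first CGNR iterate that satisfies (1) or the vector of least norm that satisfies (1).*
3. *Set $x_{n+1}=x_n+s_n$.*

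We require that

$$\bigl(\log(1/\|F(x_n)\|)\bigr)^{-1/2}\le\eta_n\le\bar\eta<1. \tag{2}$$

Near a root this admits every constant forcing term in $(0,1)$. It also admits forcing terms that tend to zero, so superlinear convergence at nonsingular roots can be retained.

Our main result is Theorem 2.7. Let Assumption 1.1 and (2) hold and let $\epsilon>0$. Then, from every $x_0$ in a sufficiently small ball about $x^*$, the iteration is defined, converges to a root, and satisfies

$$\|x_n-x^*\|^2+\sum_{j<n}\|s_j\|^2\le(1+\epsilon)\|x_0-x^*\|^2\quad\text{for all }n. \tag{3}$$

With $\epsilon=0$ this is the inequality that holds for a linear equation. For one equation in several unknowns the CGNR step is Polyak's step $-F\nabla F/\|\nabla F\|^2$ [25], so that method is covered without convexity.

Both choices of step were studied by Hanke [12], [13] for ill-posed problems. He proved monotonicity of the error under a tangential cone condition, which already fails for $F(x)=x^2$. Rebjock and Boumal [26] showed that early termination of conjugate gradients protects a trust region method near nonisolated minima that satisfy the Polyak–Łojasiewicz condition. Davis, Drusvyatskiy, and Jiang [5] obtained nearly linear convergence under fourth order growth by alternating short gradient steps with Polyak steps. For isolated roots, superlinear convergence is available if one modifies the equations by deflation [20] or, in corank one, follows a homotopy path [16].

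Convergence results for general analytic problems, such as [1] and [2], combine the Łojasiewicz inequality with descent of a merit function. That argument does not apply to the residual here, because one step of Algorithm 1.1 can increase $\|F\|$ by an arbitrarily large factor. We construct a different Lyapunov function. Its model is the homogeneous case, where Euler's identity $F'(x)x=mF(x)$ makes $\|x\|^2$ decrease. We find a vector field that satisfies an approximate Euler identity for an arbitrary analytic map, and we show that it is close enough to a gradient.

Several ingredients have a history. Approximate Euler identities are central in [18]. Lipschitz vector fields along which a function has bounded logarithmic derivative come from the work of Mostowski [22] and Parusiński [24] on Lipschitz stratification. Such stratifications were applied to subgradient sequences in [19]. Our summation over scales is in the spirit of [15].

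In § 2 we construct the Lyapunov function and prove the convergence theorems. In § 3 we show by example that some lower bound on $\eta_n$ is necessary and that the convergence need not be linear. Both steps in Algorithm 1.1 involve the adjoint of $F'$, and we make no claim for GMRES.

## 2 CONVERGENCE RESULTS

We write $\lambda(t)=\log(1/t)$ and give $t\lambda(t)$ the value zero at $t=0$. We will often use the estimate

$$t\lambda(t)=t\lambda(T)+O(T)\quad\text{for }0\le t=O(T). \tag{4}$$

The letter $C$ denotes constants that depend only on the data of the statement being proved. The Euclidean norm is $|\cdot|$.

### 2.1 The Structural Lemma

We call a set or function *definable* if it is globally subanalytic [7]. Semialgebraic functions are definable. So is a function that is analytic near a compact cube, once it is set to zero outside the cube. The class is closed under composition and contains the distance to any nonempty definable set. A definable function is $C^1$ off a closed null set, and the boundary of a definable set is null.

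**Lemma 2.1.** *Let $f_1,\dots,f_m:R^d\to R$ be definable and let $B=\{|x|\le1/64\}$. There are a function $V$ on $B$, a continuous vector field $e$ on $B$ with $e(0)=0$, and a nonempty set $\mathcal V$ of 1-Lipschitz vector fields on $B$ vanishing at $0$, with the following properties.*

*If $f_i$ is $C^1$ near $x\in B$, then at $x$*

$$|\langle\nabla f_i,v\rangle|\le|f_i|\quad\text{for all }v\in\mathcal V, \tag{5}$$

$$|\langle\nabla f_i,e\rangle-f_i\lambda(|f_i|)|\le C|f_i|. \tag{6}$$

*Moreover $V(0)=0$ and*

$$V(x)=(\tfrac12+o(1))|x|^2\lambda(|x|)\quad\text{as }x\to0. \tag{7}$$

*Finally, let $h(x,s)=\sup_{v\in\mathcal V}|\langle v(x),s\rangle|$. If $x,x+s\in B$, $0<\ell\le1/64$, and $|s|\le\ell$, then*

$$V(x+s)\le V(x)+\langle e(x),s\rangle+\tfrac12\lambda(\ell)|s|^2+C\bigl(h(x,s)+\ell^2\bigr)\log\lambda(\ell). \tag{8}$$

In the applications the two middle terms on the right of (8) carry a factor $\lambda$, while the error carries only $\log\lambda$.

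The proof takes three lemmas and uses two published theorems. The first is due to Parusiński [24] and Lion and Rolin [21]. See [4] for the form with several functions.

**Preparation theorem.** *Let $G$ be a finite set of definable functions of $(x,y)\in R^k\times R$. Up to a null set, $R^{k+1}$ is a finite union of open definable sets, on each of which there is a definable function $\theta(x)\ne y$ such that every $g\in G$ has the form*

$$g=a(x)|y-\theta(x)|^r\,U(\psi_1,\dots,\psi_p),\qquad\psi_j=b_j(x)|y-\theta(x)|^{r_j}.$$

*Here $a$ and the $b_j$ are definable, the exponents are rational, $\psi$ is bounded, and $U$ is analytic and nonzero on a neighborhood of the closure of the range of $\psi$.*

The second is due to Fefferman and Shvartsman [9].

**Finiteness principle.** *Assign to each point $x$ of a metric space a nonempty compact convex set $\Gamma(x)\subset R^d$. Suppose that on every subset of at most $2^d$ points there is a $K$-Lipschitz map $v$ with $v(x)\in\Gamma(x)$. Then there is such a map on the whole space with Lipschitz constant $\gamma K$, where $\gamma$ depends only on $d$.*

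Let $\chi\in\{0,1\}$. We say that a vector $u$ has *type $(\chi,K)$ for $G$ at $x$* if

$$|\langle\nabla g(x),u\rangle-\chi\,g(x)\lambda(|g(x)|)|\le K|g(x)|\quad\text{for all }g\in G.$$

The difference of two vectors of type $(1,K)$ has type $(0,2K)$.

**Lemma 2.2.** *Let $G$ be a finite set of definable functions of $(x,y)\in R^k\times R^l$, where $k\ge0$ and $l\ge1$. There are finite sets $G'$ and $\Theta$ of definable functions of $x$ such that the following hold at almost every $(x,y)$.*

1. *If $K\ge1$ and $u$ has type $(\chi,K)$ for $G'$ at $x$, then some vector $(u,u')$ has type $(\chi,CK)$ for $G$ at $(x,y)$.*
2. *Either $|y_1|/2\le|\theta(x)|\le2|y_1|$ for some $\theta\in\Theta$, or some vector $(0,u')$ with $u'_1=y_1$ has type $(0,C)$ for $G$ at $(x,y)$.*

*In particular, taking $k=0$, a vector of type $(1,C)$ for $G$ exists at almost every point.*

*Proof.* First let $l=1$ and apply the preparation theorem. Let $G'$ consist of all the functions $a$ and $b_j$, and let $\Theta$ consist of all the $\theta$. Off a null set these functions are $C^1$, and each is either nonzero or zero on a neighborhood. Functions that vanish on a neighborhood need no estimate.

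Let $\partial$ denote differentiation along a vector $(u,u')$, and put $\mathcal Dg=\partial\log|g|+\chi\log|g|$. The type condition is $|\mathcal Dg|\le K$, and $\mathcal D$ takes products of powers to linear combinations. Let $\zeta=y-\theta(x)$.

Suppose that $\mathcal Da$, $\mathcal Db_j$, and $\mathcal D\zeta$ are $O(K)$. Then $\mathcal D\psi_j=O(K)$. Since $\psi_j$ is bounded,

$$|\partial\psi_j|\le|\psi_j|\,|\mathcal D\psi_j|+\bigl|\psi_j\log|\psi_j|\bigr|\le CK.$$

Hence $\mathcal D(U\circ\psi)=O(K)$, and therefore $\mathcal Dg=O(K)$.

For part 1 choose $u'=\langle\nabla\theta,u\rangle-\chi\zeta\log|\zeta|$, which makes $\mathcal D\zeta=0$. For part 2, if $|\zeta|<|y|/2$ then the first alternative holds. Otherwise the vector $(0,y)$, with $\chi=0$, gives $\mathcal Da=\mathcal Db_j=0$ and $|\mathcal D\zeta|\le2$.

For $l>1$, eliminate $y_l,\dots,y_2$ in turn by part 1, and then apply the case $l=1$ to $y_1$. □

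In the next two lemmas we work on $B'=\{|x|\le1/32\}$. Let $\mathcal V$ be the set of all 1-Lipschitz fields on $B'$ that vanish at $0$ and satisfy (5), and define $h$ as in Lemma 2.1. Then $h(x,\cdot)$ is a seminorm and

$$|h(x,z)-h(y,z)|\le|x-y|\,|z|. \tag{9}$$

It follows that the functions

$$\rho_i(x)=\max_{\dim L=i}\ \min_{z\in L,\ |z|=1}h(x,z),\qquad1\le i\le d,$$

are 1-Lipschitz. By John's ellipsoid theorem and the minimax principle, there is for each $x$ an orthonormal basis, the *principal basis at $x$*, in which

$$C^{-1}\sum_i\rho_i(x)|z_i|\le h(x,z)\le C\sum_i\rho_i(x)|z_i|. \tag{10}$$

**Lemma 2.3.** *There are a dense set $S\subset B'$, a finite set $\Theta$ of functions, a constant $c_0>0$, and a continuous field $e$ on $B'$ with the following properties.*

1. *Let $x,y\in S$ be distinct and $z=y-x$. Either $|z|/2\le|\theta(x)|\le2|z|$ for some $\theta\in\Theta$, or for some $i$*
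$$\rho_i(y)\ge c_0|z|\quad\text{and}\quad h(y,z)\ge c_0\rho_i(y)|z|. \tag{11}$$
2. *The field $e$ satisfies (6) and $e(x)=\lambda(|x|)x+O(|x|)$. For all $x,y\in B'$ and $\xi\in R^d$, with $z=y-x$,*
$$|e(y)-e(x)|\le C|z|\lambda(|z|), \tag{12}$$
$$|\langle e(y)-e(x)-\lambda(|z|)z,\xi\rangle|\le C\bigl(h(x,\xi)+|z||\xi|\bigr). \tag{13}$$

*Proof.* Let $q=2^d$. We make four applications of Lemma 2.2.

(a) On $(q+2)$-tuples of points of $R^d$, take the values of the $f_i$ at each point, the coordinates of each point, and the coordinates of all differences of two points. Eliminating the last $q$ points gives a family $G_2$ of functions of the first two, $(x,y)$.

(b) Eliminating $y$ from $G_2$ gives a family $G_1$ of functions of $x$. We enlarge $G_1$ to contain the $f_i$ and the coordinates.

(c) Express $G_2$ in the variables $(x,\operatorname{sign}(z_1)|z|,z_2,\dots,z_d)$, where $z=y-x$. These are semialgebraic coordinates on $\{z_1\ne0\}$, and we extend the functions by zero outside their range. Part 2 of Lemma 2.2 gives the set $\Theta$.

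(d) On $q$-tuples, take the values of the functions in $G_1$ at each point and the coordinates of all differences. For some constant $K_0$, a vector of type $(1,K_0)$ for this family exists almost everywhere.

Choose a countable dense set $S\subset B'$ such that no tuple of distinct points of $S$ lies in one of the exceptional null sets. A sequence of independent uniformly distributed points has this property almost surely.

We first prove an extension property. Let $(u,u')$ have type $(0,K)$ for $G_2$ at distinct $x,y\in S$, with $K\ge1$. Set $\Gamma(x)=\{u\}$ and $\Gamma(y)=\{u'\}$. At the other points of $S$ let $\Gamma$ be the compact convex set of vectors of type $(0,CK)$ for the $f_i$ and the coordinates.

By (a), on any $q$ points there is a selection from $\Gamma$. It is $CK$-Lipschitz because the differences of coordinates belong to the family. The finiteness principle gives a Lipschitz selection on $S$, which extends to $B'$ by continuity. The extension vanishes at $0$ and satisfies (5) up to the factor $CK$. Hence

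$$v(x)=u\ \text{ and }\ v(y)=u'\quad\text{for some }v\in CK\mathcal V. \tag{14}$$

By (b) and (14), every $u$ of type $(0,K)$ for $G_1$ at $x\in S$ satisfies

$$|\langle u,\xi\rangle|\le CK\,h(x,\xi)\quad\text{for all }\xi. \tag{15}$$

We now prove part 1. If the first alternative fails, then (c) and (14) give $v\in C\mathcal V$ with $v(x)=0$ and $\langle v(y),z\rangle=|z|^2$. Note that $|v(y)|\le C|z|$. In the principal basis at $y$ there is an $i$ with $v(y)_iz_i\ge|z|^2/d$. Therefore $|v(y)_i|$ and $|z_i|$ are both at least $|z|/C$. By (10), $|v(y)_i|\le C\rho_i(y)$ and $h(y,z)\ge\rho_i(y)|z_i|/C$. This proves (11).

For part 2, let $\Gamma(x)$ be the compact convex set of vectors of type $(1,K_0)$ for $G_1$ at $x\in S$. By (d) and (4), on any $q$ points of $S$ there is a selection $u$ with

$$u(y)-u(x)=\lambda(|z|)z+O(|z|),\qquad z=y-x. \tag{16}$$

The function $|z|\lambda(|z|)$ is a metric on $B'$, because $t\lambda(t)$ is increasing and concave on $[0,1/8]$. The finiteness principle for this metric gives a selection $e$ on $S$ that satisfies (12). Extend it by continuity. Since $G_1$ contains the $f_i$ and the coordinates, (6) holds and $e(x)=\lambda(|x|)x+O(|x|)$.

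Finally, given distinct $x,y\in S$, take $u$ as in (16). The vectors $e(x)-u(x)$ and $e(y)-u(y)$ have type $(0,2K_0)$ for $G_1$ at $x$ and $y$ respectively. Thus (15), (16), and (9) give (13) on $S$, and by continuity on $B'$. □

Define

$$A(x,y)=\tfrac12\langle e(x)+e(y),y-x\rangle,\qquad D(x,y)=h(x,y-x)+|y-x|^2.$$

If $e$ were the gradient of a quadratic, $A$ would be the increment of that quadratic. This is approximately true at each scale. For $x\in B'$ and $0<\sigma\le1/16$ let

$$Q(y)=\langle e(x),y-x\rangle+\tfrac12\lambda(\sigma)|y-x|^2,\qquad\kappa=\sum_{i:\ \rho_i(x)>2\sigma}\min\Bigl(1,\frac{\sigma\lambda(\sigma)}{\rho_i(x)}\Bigr).$$

If $|y-x|\le\sigma$, then by (12), (13), and (4) the $i$th coordinate of $e(y)-\nabla Q(y)$ in the principal basis at $x$ is at most $C\min(\rho_i(x)+\sigma,\sigma\lambda(\sigma))$ in absolute value. By (10), for $y,y'\in B'$ within $\sigma$ of $x$,

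$$|A(y,y')-Q(y')+Q(y)|\le C\sigma^2+C\kappa\,h(x,y'-y). \tag{17}$$

The next lemma sums these errors over all scales. Its constant does not depend on the number of points.

**Lemma 2.4.** *Let $x_0,\dots,x_N\in B'$, with $s_n=x_{n+1}-x_n\ne0$ and $D_n=D(x_n,x_{n+1})$. Then*

$$\Bigl|A(x_0,x_N)-\sum_{n<N}A(x_n,x_{n+1})\Bigr|\le C\sum_{n<N}D_n\log\lambda(|s_n|). \tag{18}$$

*Proof.* By continuity we may assume that the points lie in $S$. The scales $\sigma$ and $\sigma'$ range over $2^{-4},2^{-5},\dots$.

For an index interval $I=[a,b]$ put $D(I)=D(x_a,x_b)$ and $A(I)=A(x_a,x_b)$. Let $\operatorname{diam}I$ be the diameter of $\{x_a,\dots,x_b\}$. A sum over $I$ is a sum over $a\le n<b$.

Call $x$ *critical at scale $\sigma$* if some $|\theta(x)|$ lies in $[\sigma/8,\sigma]$ or some $\rho_i(x)$ lies in $[c_0\sigma/4,2\sigma]$. Let $\chi_n(\sigma)=1$ if $x_n$ is critical at scale $\sigma$ or $\sigma/32\le|s_n|\le\sigma$, and let $\chi_n(\sigma)=0$ otherwise. Put

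$$\omega_n(\sigma)=\chi_n(\sigma)+\sum_{i:\ \rho_i(x_n)\ge\sigma}\frac{\sigma}{\rho_i(x_n)}.$$

A point is critical at a bounded number of scales, so $\sum_\sigma\omega_n(\sigma)\le C$. With a constant $L$ to be chosen, let

$$m_n(\sigma)=D_n\prod_{\sigma'\le\sigma}\bigl(1+L\omega_n(\sigma')\bigr).$$

Then $D_n\le m_n(\sigma)\le\exp(CL)D_n$.

*Step 1.* We show by induction on increasing $\sigma$ that

$$D(I)\le\sum_Im_n(\sigma)\quad\text{if }\operatorname{diam}I\le\sigma. \tag{19}$$

This is trivial when $\sigma$ is less than every $|s_n|$. Assume it for $\sigma/2$, and let $\sigma/2<\operatorname{diam}I\le\sigma$.

Put $a_0=a$, and let $a_j$ be the first index for which the *block* $[a_{j-1},a_j]$ has diameter greater than $\sigma/2$. This produces $p\ge1$ blocks and a remainder $[a_p,b]$. Split the last step off each block. Now $I$ consists of $2p+1$ *pieces* $P$, each of which is a single step or has diameter at most $\sigma/2$. By (9) and the induction hypothesis,

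$$D(I)\le\sum_PD(P)+(2p+2)\sigma^2\le\sum_Im_n(\sigma/2)+4p\sigma^2. \tag{20}$$

We claim that every block $J$ satisfies

$$\sigma^2\le C_1\sum_J\omega_n(\sigma)m_n(\sigma/2), \tag{21}$$

with $C_1$ independent of $L$. Then (20) gives (19) with $L=4C_1$.

If a step of $J$ has length at least $\sigma/32$, its term alone proves (21). Otherwise $J$ without its last step has diameter in $(15\sigma/32,\sigma/2]$. Choose indices $\alpha<\beta$ in that interval with $|x_\alpha-x_\beta|>15\sigma/32$.

Let $\alpha'$ be the first index after $\alpha$ with $|x_{\alpha'}-x_\alpha|\ge\sigma/16$, and let $\beta'$ be the last index before $\beta$ with $|x_{\beta'}-x_\beta|\ge\sigma/16$. The points of $[\alpha,\alpha']$ are within $3\sigma/32$ of $x_\alpha$, and those of $[\beta',\beta]$ are within $3\sigma/32$ of $x_\beta$. Hence $\alpha'<\beta'$, and the distance from a point of the first interval to a point of the second lies in $[\sigma/4,\sigma/2]$.

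Suppose that all points of one of these two intervals are critical at scale $\sigma$. On that interval $\omega_n(\sigma)\ge1$, and the induction hypothesis gives $\sum m_n(\sigma/2)\ge(\sigma/16)^2$. This proves (21).

In the remaining case there are noncritical points $x$ in the first interval and $y$ in the second. Since $x$ is not critical, (11) holds for some $i$. Since $y$ is not critical, $\rho=\rho_i(y)>2\sigma$. Therefore $\sigma\le\rho_i(x_n)\le2\rho$ throughout $J$, and so $\omega_n(\sigma)\ge\sigma/(2\rho)$ there. By the induction hypothesis, (9), and (11),

$$\sum_Jm_n(\sigma/2)\ge D(x,y)\ge h(y,y-x)\ge c_0\rho\sigma/4.$$

The sum in (21) is thus at least $c_0\sigma^2/8$. This proves (21) and (19).

*Step 2.* Let $R(I)=A(I)-\sum_IA(x_n,x_{n+1})$ and

$$\tilde\omega_n(\sigma)=\omega_n(\sigma)+\sum_{i:\ \rho_i(x_n)\ge\sigma}\min\Bigl(1,\frac{\sigma\lambda(\sigma)}{\rho_i(x_n)}\Bigr).$$

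Let $\sigma/2<\operatorname{diam}I\le\sigma$, and divide $I$ as in Step 1. Apply (17), with $x=x_a$, to $I$ and to each piece. The increments of $Q$ cancel. Using (9) and $\kappa\le d$ we obtain

$$\Bigl|R(I)-\sum_PR(P)\Bigr|\le Cp\sigma^2+C\kappa\Bigl(D(I)+\sum_PD(P)\Bigr).$$

The $\rho_i$ are 1-Lipschitz, so $\kappa\le2\tilde\omega_n(\sigma)$ throughout $I$. By (19) and (21), the right side is at most $C\sum_I\tilde\omega_n(\sigma)D_n$.

Now $R$ vanishes on single steps, and every step of $I$ has length at most $\sigma$. Induction on $\sigma$ therefore gives

$$|R([0,N])|\le C\sum_{n<N}D_n\sum_{\sigma\ge|s_n|}\tilde\omega_n(\sigma).$$

In the inner sum $\lambda(\sigma)\le\lambda_n=\lambda(|s_n|)$. For any $\rho>0$,

$$\sum_{\sigma\le\rho}\min(1,\sigma\lambda_n/\rho)\le3+\log_2\lambda_n.$$

Since $\log\lambda_n\ge1$, this proves (18). □

*Proof of Lemma 2.1.* Add a variable $x_{d+1}$, and add the function $x_{d+1}$ to the list of the $f_i$. Apply the preceding construction in $R^{d+1}$. By (5) and (6), all the fields are tangent to $R^d\times\{0\}$, so they restrict to $B$.

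Let $C_2$ be the constant in (18), and define

$$V(y)=\inf\sum_{n<N}\bigl[A(x_n,x_{n+1})+C_2D_n\log\lambda(|s_n|)\bigr],$$

where the infimum is over all finite sequences in $B'$ with nonzero steps that lead from $0$ to $y$. Lemma 2.4 gives $V(y)\ge A(0,y)$, and the empty sum gives $V(0)=0$. A single step gives $V(y)\le A(0,y)+C_2|y|^2\log\lambda(|y|)$. Since $A(0,y)=\frac12|y|^2\lambda(|y|)+O(|y|^2)$, we have (7).

To prove (8), let $\xi$ be the last coordinate vector. Extend any sequence that ends at $x$ by the two points $x+\ell\xi$ and $x+s$. Both new steps have length between $\ell$ and $\sqrt2\ell$. Since $h(x,\xi)=0$, both have $D\le h(x,s)+C\ell^2$. By (17) with $\sigma=\ell$, their values of $A$ add up to $Q(x+s)+O(h(x,s)+\ell^2)$. Taking the infimum proves (8). □

### 2.2 Convergence of the Inexact Newton Iteration

We need only one property of the inner iteration. It also underlies the monotonicity results in [12] and [13].

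**Lemma 2.5.** *Let $J:E\to Y$ be a bounded linear map, let $F\in Y$ and $0<\eta<1$, and suppose that $\inf_s\|F+Js\|<\eta\|F\|$. Then both steps in Algorithm 1.1 exist. Each has the form $s=-J^*w$, where*

$$\langle w,F\rangle\ge\eta\|w\|\|F\|\quad\text{and}\quad\langle w,F\rangle\ge\|s\|^2. \tag{22}$$

*Proof.* The step of least norm solves a strictly feasible convex problem. Hence $s=-cJ^*r$, where $c>0$, $r=F+Js$, and $\|r\|=\eta\|F\|$. With $w=cr$,

$$\langle w,F\rangle=\langle w,r\rangle-\langle w,Js\rangle=\eta\|w\|\|F\|+\|s\|^2.$$

For CGNR let $r_0=F,r_1,\dots$ be the residuals. Their norms decrease to $\inf_s\|F+Js\|$, so there is a first $k$ with $\|r_k\|\le\eta\|F\|$. The coefficients in the conjugate gradient recurrences are positive. Therefore $s=-J^*w$, where $w=\sum_{i<k}c_ir_i$ and $c_i\ge0$.

The minimization property gives $\langle r_i,r_j\rangle=\|r_j\|^2$ for $i\le j$. Hence

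$$\langle w,F\rangle=\sum_{i<k}c_i\|r_i\|^2\ge\eta\|F\|\sum_{i<k}c_i\|r_i\|\ge\eta\|F\|\|w\|,$$

and $\|s\|^2=\langle w,F-r_k\rangle\le\langle w,F\rangle$. □

From now on we take $x^*=0$.

**Lemma 2.6.** *Let Assumption 1.1 hold and let $0<\bar\eta<1$. There is a function $W$, defined near $0$, with $W(0)=0$ and*

$$W(x)=(\tfrac12+o(1))\|x\|^2\lambda(\|x\|), \tag{23}$$

*that has the following property. If $x$ is sufficiently near $0$, $F(x)\ne0$, and $\eta$ satisfies (2), then either step $s$ of Algorithm 1.1 exists, $\|s\|=o(1)$, and*

$$W(x+s)\le W(x)-(\tfrac12-o(1))\lambda(\|x\|)\|s\|^2. \tag{24}$$

*The terms $o(1)$ tend to zero as $x\to0$, uniformly in $\eta$.*

*Proof.* We begin with a Lyapunov–Schmidt reduction. Let $X$ be the range of $F'(0)$ and $P_X$ the orthogonal projection onto it. Near $0$ the set $M=\{x:P_XF(x)=0\}$ is a finite dimensional analytic manifold, and $F$ maps it into the finite dimensional space $X^\perp$.

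The nearest point map $\pi$ onto $M$ is smooth near $0$. Write $y=\pi(x)$ and $\nu=\nu(x)=x-y$. The operator $P_XF'(y)$ is uniformly bounded below on the normal space to $M$ at $y$. Hence

$$\|\nu\|+\|F(y)\|\le C\|F(x)\|,\qquad F(x)=F(y)+F'(x)\nu+O(\|\nu\|^2). \tag{25}$$

By the Janet–Cartan theorem [3], an analytic Riemannian manifold has a local analytic isometric embedding in a Euclidean space. Let $\iota:M\to R^d$ be one, with $\iota(0)=0$. If $M$ is a point, take $d=1$. Put $p=\iota\circ\pi$. The derivative at $0$ of $x\mapsto(p(x),\nu(x))$ is an isometry.

Apply Lemma 2.1 to the following functions, cut off outside a small cube: analytic defining functions for $\iota(M)$ with independent gradients, and analytic extensions of the components of $F\circ\iota^{-1}$ in an orthonormal basis of $X^\perp$. Define

$$W(x)=V(p(x))+\Psi(\nu(x)),\qquad\Psi(\nu)=\tfrac12\|\nu\|^2\lambda(\|\nu\|)+\tfrac14\|\nu\|^2.$$

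Then (23) follows from (7) and (4).

Next we derive the Euler identity. By (5) and (6) for the defining functions, $e$ and all $v\in\mathcal V$ are tangent to $\iota(M)$. We evaluate these fields at $p(x)=\iota(y)$. On tangent vectors $p'(y)^*$ is the inverse of $\iota'(y)$, and

$$F'(x)p'(x)^*=F'(y)p'(y)^*+O(\|\nu\|).$$

Let $\Lambda=\lambda(\|F(x)\|)$. Then (5), (6), (25), and (4) give

$$F'(x)p'(x)^*v=O(\|F(x)\|),\qquad F'(x)p'(x)^*e=\Lambda F(y)+O(\|F(x)\|). \tag{26}$$

Put $u=p'(x)^*e+\lambda(\|\nu\|)\nu$, so that $\|u\|=o(1)$. By (25), (26), and (4),

$$F'(x)u=\Lambda F(x)+O(\|F(x)\|). \tag{27}$$

The vector $-u/\Lambda$ thus has relative residual $O(1/\Lambda)$, which is less than $\eta$ for small $x$. By Lemma 2.5 the step $s=-F'(x)^*w$ exists. Let $\tau=\langle w,F(x)\rangle$. By (22) and (2),

$$\|s\|^2\le\tau,\qquad\|w\|\|F(x)\|\le\Lambda^{1/2}\tau.$$

Hence (27) gives

$$\langle u,s\rangle=-\Lambda\tau+O(\Lambda^{1/2}\tau). \tag{28}$$

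In particular $\|s\|^2\le\tau\le\|u\|\|s\|$ for small $x$, so $\|s\|=o(1)$. In the other direction, (1) implies

$$\|s\|\ge(1-\bar\eta)\|F(x)\|/C. \tag{29}$$

Let $\ell=2\|s\|$. Then $\lambda(\ell)\le\Lambda+C$. Let $\Delta p$ and $\Delta\nu$ be the changes in $p$ and $\nu$ from $x$ to $x+s$. We have

$$|\Delta p|^2+\|\Delta\nu\|^2=(1+o(1))\|s\|^2\le\ell^2.$$

Since $\Delta p=p'(x)s+O(\|s\|^2)$, the first estimate in (26) gives $h(p(x),\Delta p)\le C\Lambda^{1/2}\tau$.

The gradient of $\Psi$ is $\lambda(\|\nu\|)\nu$, and away from $0$ its Hessian is at most $\lambda(\|\nu\|)I$. If $t_0$ minimizes $\|\nu+t\Delta\nu\|$ on $[0,1]$, then $\|\nu+t\Delta\nu\|\ge|t-t_0|\|\Delta\nu\|$ on that interval. Taylor's formula with integral remainder and (4) therefore give

$$\Psi(\nu+\Delta\nu)\le\Psi(\nu)+\lambda(\|\nu\|)\langle\nu,\Delta\nu\rangle+\tfrac12\lambda(\ell)\|\Delta\nu\|^2+C\ell^2. \tag{30}$$

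The range of $\pi'(x)$ is orthogonal to $\nu$, so $\langle\nu,\Delta\nu\rangle=\langle\nu,s\rangle+O(\|\nu\|\|s\|^2)$.

Add (30) to (8), applied at $p(x)$ with increment $\Delta p$, and use (28). We obtain

$$\begin{aligned}W(x+s)-W(x)&\le\langle u,s\rangle+(\tfrac12+o(1))\Lambda\|s\|^2+C\tau\Lambda^{1/2}\log\Lambda\\&\le-(\tfrac12-o(1))\Lambda\tau.\end{aligned}$$

Since $\tau\ge\|s\|^2$ and $\Lambda\ge\lambda(\|x\|)-C$, this proves (24). □

We can now prove the main result.

**Theorem 2.7.** *Let Assumption 1.1 hold, let $0<\bar\eta<1$, and let $\epsilon>0$. There is $\delta>0$ with the following property. If $\|x_0-x^*\|<\delta$ and the forcing terms satisfy (2), then Algorithm 1.1 is well defined, (3) holds, and the iterates either terminate at a root of $F$ or converge to one. If $x^*$ is an isolated root, that root is $x^*$. The constant choice $\eta_n=\bar\eta$ is admissible.*

*Proof.* Let $r=\|x_0\|>0$ be small, and suppose that $\|x_j\|\le2r$ for $j<n$. At these points the left side of (2) is less than $\bar\eta$. By Lemma 2.6, $x_n$ exists and $\|x_n\|=o(1)$ as $r\to0$. Summing (24) and using (23) gives

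$$\|x_n\|^2\lambda(\|x_n\|)+\lambda(2r)\sum_{j<n}\|s_j\|^2\le(1+o(1))r^2\lambda(r),$$

uniformly in $n$. The function $t^2\lambda(t)$ is increasing for small $t$, and $\lambda(r)/\lambda(2r)\to1$. Hence $\|x_n\|\le2r$, and the induction continues. Replacing $\lambda(\|x_n\|)$ by the lower bound $\lambda(2r)$ and dividing proves (3).

Suppose that the iteration does not terminate. By (3) and (29), $F(x_n)\to0$. By (25) the distance from $x_n$ to $M$ tends to zero. Since $M$ is finite dimensional, the iterates have a cluster point $\bar x$, and $F(\bar x)=0$.

The Fredholm operators form an open set, so Assumption 1.1 holds at $\bar x$. We may therefore apply (3) with $\bar x$ in place of $x^*$ and $\epsilon=1$, starting from any iterate $x_k$ that is close enough to $\bar x$. This gives $\|x_n-\bar x\|\le\sqrt2\|x_k-\bar x\|$ for all $n\ge k$. Hence $x_n\to\bar x$. If $x^*$ is isolated and $\delta$ is small, then $\bar x=x^*$. □

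At an isolated root we also obtain a rate. The Łojasiewicz inequality [7] for the restriction of $F$ to $M$, together with (25), gives $\mu\ge1$ such that near $x^*$

$$\|x-x^*\|^\mu\le C\|F(x)\|. \tag{31}$$

**Corollary 2.8.** *Let the hypotheses of Theorem 2.7 and (31) hold, with $\delta$ sufficiently small. If $\mu>1$, then $\|x_n-x^*\|=O(n^{-1/(2\mu-2)})$. If $\mu=1$, the convergence is r-linear.*

*Proof.* We may apply (3), with $\epsilon=1$, from any iterate. If $\|x_k\|\le r$, then $\sum_{n\ge k}\|s_n\|^2\le2r^2$ and all later errors are at most $\sqrt2r$. By (29) and (31), at most $Cr^{2-2\mu}$ later errors exceed $r/2$. Sum this bound over $r=2^{-j}\|x_0\|$. □

### 2.3 Successive Projections

Projection onto a closed set is the Newton step of least norm for the distance to that set. Lemma 2.1 does not require smoothness, so it applies to this iteration as well.

For two intersecting bounded semialgebraic sets, Drusvyatskiy, Ioffe, and Lewis [8] proved local convergence of a subsequence of the alternating projections. Noll and Rondepierre [23] proved convergence of the whole sequence for two subanalytic sets under a Hölder regularity condition. The next theorem needs no regularity and allows any finite number of sets, taken in any order.

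**Theorem 2.9.** *Let $Z_1,\dots,Z_m\subset R^d$ be closed subanalytic sets that contain $x^*$, and let $\epsilon>0$. There is $\delta>0$ with the following property. Let $|x_0-x^*|<\delta$, and let $x_{n+1}=x_n+s_n$ be any nearest point to $x_n$ in any one of the sets. Then (3) holds and the sequence converges. Its limit lies in every set that is used infinitely often.*

*Proof.* Let $x^*=0$. Intersecting the sets with a closed ball makes them definable and does not change the projections of points near $0$. Apply Lemma 2.1 to $f_i=\operatorname{dist}(\cdot,Z_i)$.

Let $x+s$ be a nearest point to $x$ in $Z_i$, with $s\ne0$. Then $|s|=f_i(x)\le|x|$. For $0<t<1$ the point $x+ts$ has the unique nearest point $x+s$. Approach $x+ts$ through points near which $f_i$ is $C^1$. The gradients there tend to $-s/|s|$. Passing to the limit in (5) and (6), and then letting $t\to0$, gives

$$h(x,s)\le|s|^2,\qquad\langle e(x),s\rangle=-\lambda(|s|)|s|^2+O(|s|^2).$$

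Now (8), with $\ell=|s|$, gives (24) with $W=V$. Inequality (3) follows as in Theorem 2.7.

In particular $s_n\to0$. Let $\bar x$ be a cluster point. For large $n$, a set that does not contain $\bar x$ cannot be used while $x_n$ is near $\bar x$. Apply (3) at $\bar x$ to the sets that do contain it. By induction, if $k$ is large and $x_k$ is close to $\bar x$, then all later iterates are within $\sqrt2|x_k-\bar x|$ of $\bar x$. Hence $x_n\to\bar x$. The last assertion holds because the sets are closed. □

## 3 EXAMPLES

Our first example shows that some lower bound on the forcing terms is necessary. The map

$$F(\xi,y)=(\xi^2+y^2,\ y)$$

has a simple fold at the origin, of the kind studied in [17]. At $(0,y)$ the distance from $F$ to the range of $F'$ is $y^2/\sqrt{1+4y^2}$. For small $y\ne0$ this exceeds $\|F\|^2/2$.

Hence no step satisfies (1) at $(0,y)$ if $\eta\le\|F\|/2$. By compactness, the shortest step that does so at $(\xi,y)$ becomes arbitrarily long as $\xi\to0$. Solving the linear equations this accurately therefore destroys (3). We do not know whether the left side of (2) can be replaced by a small power of $\|F(x_n)\|$ that depends on $F$.

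Our second example is the single equation

$$F(\xi,y)=y^2+\xi^4=0.$$

For every forcing term the CGNR step is $s=-F\nabla F/|\nabla F|^2$. At $(\xi,\xi^3)$ its second component is $-\xi/10+O(\xi^3)$. The residual therefore rises from about $\xi^4$ to about $\xi^2/100$. Arbitrarily near the root, one step can increase the residual by an arbitrarily large factor, and Theorem 2.7 shows that the iteration converges nevertheless.

The same equation shows that the convergence can be sublinear. Let $\zeta=|y|/\xi^2$. On the strip $1/2\le\zeta\le2/3$, with $\xi>0$ small, one step gives

$$\xi_+=\xi-\xi^3\,\frac{1+\zeta^2}{\zeta^2+4\xi^2},\qquad\zeta_+=\frac{1-\zeta^2}{2\zeta}+O(\xi^2).$$

The edges $\zeta=1/2$ and $\zeta=2/3$ are mapped near $3/4$ and $5/12$, which lie on opposite sides of the strip. Thus every arc that crosses the strip has a closed subarc in the strip whose image crosses it again.

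Intersecting the resulting nested arcs gives, for each small $\xi_0$, an initial iterate whose orbit stays in the strip. Along that orbit $\xi_{n+1}^{-2}-\xi_n^{-2}$ lies between two positive constants, so the error has exact order $n^{-1/2}$. A linear rate, such as the one proved in [17], therefore requires an assumption on the singularity beyond Assumption 1.1.
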